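# A Short Convergence Proof for Asynchronous Incremental Block-Coordinate Descent

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Aytekin, Feyzmahdavian and Johansson showed that asynchronous incremental block-coordinate descent approaches a neighborhood of the optimal value at a linear rate, with a step-size that does not depend on the delays. We give a short, self-contained proof of their theorem. Its central estimate comes from adding the same quadratic to a lower and an upper bound on each component function and comparing the two minima. This one step replaces the splitting of the gradients at the optimum, Young's inequality and co-coercivity. We obtain the same convergence factor for the same step-sizes. Our residual error is no larger than the published one wherever the latter is valid, and it remains valid for the step-sizes at which the published formula becomes negative.**

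## I. Introduction

When an optimization problem is spread over many machines, gradients are often out of date by the time they are used. The largest delay is seldom known in advance, so methods that can be tuned without it are of particular value.

One such method is due to Aytekin, Feyzmahdavian and Johansson [1]. A worker takes a step along one block of the gradient of one component function, and a coordinator averages the result with its current iterate. The main theorem of [1] gives a linear rate, up to a residual error, for any bound on the delays. Its proof splits each sampled gradient at the optimum, applies Young's inequality with a free parameter, and then invokes three inequalities from [2], [3] and a lemma on delayed sequences from [4]. That lemma has since been extended by Feyzmahdavian and Johansson [5] and sharpened by Wu et al. [6]. We know of no different published proof of the theorem itself.

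Meanwhile, the analysis of stochastic gradient methods without delays has become shorter. Karimi et al. [7] have derived simple proofs from the Polyak–Łojasiewicz inequality [8]. Gower et al. [9] have based their analysis on a bound for the second moment of the sampled gradient in terms of the objective gap, and Khaled and Richtárik [10] have combined the two tools. When the noise is measured by the component gradients at the optimum, as in [1], the standard proof of the second-moment bound still passes through co-coercivity and Young's inequality [11].

In this paper, we reach that bound directly. Both gradient estimates needed for the theorem then follow from the formula for the minimum of a quadratic, and the rest of the proof is one expectation and one induction. No result from the literature is assumed.

Section II states the theorem and relates it to the version in [1]. Section III compares the proof with earlier arguments and identifies what it borrows from them. Section IV gives examples that explain the differences between the two statements, and Section V concludes. The complete proof is in the Appendix.

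### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb{N}_0=\{0,1,\ldots\}$. The identity matrix is divided into column blocks, $I_n=(U_1,\ldots,U_B)$ with $U_b\in\mathbb{R}^{n\times n_b}$, and $\nabla_b f=U_b^\top\nabla f$.

For $\mu>0$, a differentiable function $f$ is *$\mu$-strongly convex* if, for all $x,h\in\mathbb{R}^n$,

$$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\frac{\mu}{2}\|h\|^2. \tag{1}$$

A function $f_m$ with $L_m$-Lipschitz continuous gradient satisfies

$$f_m(x+h)\le f_m(x)+\langle\nabla f_m(x),h\rangle+\frac{L_m}{2}\|h\|^2, \tag{2}$$

because $\int_0^1\langle\nabla f_m(x+uh)-\nabla f_m(x),h\rangle\,du\le L_m\|h\|^2/2$. We say that $\nabla f$ has *block Lipschitz constants* $l_1,\ldots,l_B$ if $\|\nabla_b f(x+U_bh_b)-\nabla_b f(x)\|\le l_b\|h_b\|$ for all $x$, $b$ and $h_b\in\mathbb{R}^{n_b}$. The same integration then gives

$$f(x+U_bh_b)\le f(x)+\langle\nabla_b f(x),h_b\rangle+\frac{l_b}{2}\|h_b\|^2. \tag{3}$$

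Finally, completing the square shows that, for $v\in\mathbb{R}^n$ and $\kappa>0$,

$$\min_{h\in\mathbb{R}^n}\Big\{\langle v,h\rangle+\frac{\kappa}{2}\|h\|^2\Big\}=-\frac{\|v\|^2}{2\kappa}. \tag{4}$$

## II. The Algorithm and Its Convergence

The problem is to minimize

$$f(x)=\sum_{m=1}^M f_m(x)$$

over $\mathbb{R}^n$ under the following assumptions:

**A1)** For every $m$, $\nabla f_m$ is Lipschitz continuous with constant $L_m>0$.

**A2)** $\nabla f$ has block Lipschitz constants $l_1,\ldots,l_B$.

**A3)** $f$ is strongly convex with modulus $\mu$.

**A4)** Every $f_m$ is convex.

Let $x^\star$ be the minimizer, let $f^\star=f(x^\star)$, and put

$$L_{\rm sum}=\sum_{m=1}^M L_m,\qquad l_{\rm sum}=\sum_{b=1}^B l_b,\qquad \sigma^2=\sum_{m=1}^M\frac{1}{L_m}\|\nabla f_m(x^\star)\|^2.$$

> **Algorithm 1** (from [1])
>
> Given $x(0)\in\mathbb{R}^n$, $\alpha>0$ and $\theta\in(0,1]$, repeat for $t\in\mathbb{N}_0$:
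>
> 1. Draw $i(t)=m$ with probability $L_m/L_{\rm sum}$.
> 2. Draw $j(t)=b$ with probability $l_b/l_{\rm sum}$.
> 3. Set $s(t)=x(t-\tau(t))-\dfrac{\alpha}{L_{i(t)}l_{j(t)}}U_{j(t)}\nabla_{j(t)}f_{i(t)}\big(x(t-\tau(t))\big)$.
> 4. Set $x(t+1)=(1-\theta)x(t)+\theta s(t)$.

All draws are independent, and $x(k)=x(0)$ for $k<0$. The integer delay sequence $\{\tau(t)\}$ is either deterministic or independent of the draws. This condition and **A4)** are not among the listed hypotheses of [1], but the proof there uses both. Section IV shows that the theorem fails if either is dropped.

*Theorem 1:* Let **A1)**–**A4)** hold, let $\alpha\in(0,\mu)$, and suppose that $0\le\tau(t)\le\tau_{\max}$ for all $t$. Then, for every $t\in\mathbb{N}_0$,

$$\mathbb{E}[f(x(t))]-f^\star\le\rho^t\big(f(x(0))-f^\star\big)+e, \tag{5}$$

where

$$\rho=\left(1-2\alpha\theta\,\frac{\mu-\alpha}{L_{\rm sum}\,l_{\rm sum}}\right)^{\frac{1}{1+\tau_{\max}}},\qquad e=\frac{\alpha\sigma^2}{2(\mu-\alpha)}. \tag{6}$$

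*Proof:* The proof is given in Appendix A. ∎

Theorem 1 of [1] asserts (5) for the same step-sizes and the same $\rho$, but with the residual

$$\tilde e=\frac{\alpha(2+\theta)\sigma^2}{2\big(2\mu-\alpha(2+\theta)\big)}=\frac{\alpha\sigma^2}{2\left(\frac{2\mu}{2+\theta}-\alpha\right)}. \tag{7}$$

If $\alpha<2\mu/(2+\theta)$, then $e\le\tilde e$, with strict inequality when $\sigma>0$. At $\alpha=2\mu/(2+\theta)$, the expression (7) is undefined. For larger $\alpha$, either $\sigma=0$ and $e=\tilde e=0$, or $\tilde e<0$ and the published bound fails already at $t=0$. Theorem 1 therefore implies the published bound in every case in which that bound can hold. Remark 1 in the Appendix also recovers the whole one-parameter family of bounds derived inside the proof in [1].

## III. Comparison with Earlier Proofs

The main task is to control the second moment $\sum_m\|\nabla f_m(x)\|^2/L_m$ of the sampled gradient. In [1], Young's inequality separates $\nabla f_m(x^\star)$ from the difference $\nabla f_m(x)-\nabla f_m(x^\star)$. Co-coercivity turns the squared differences into an inner product, a second inequality turns the inner product into $\|\nabla f(x)\|^2$, and a third turns that into the objective gap.

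A shorter proof can be assembled from later work. It uses the same splitting, followed by co-coercivity in its function-value form [11, Lemma 2.29]. This is the route to the second-moment bound in [9, Lemma 2.4] and [11, Lemma 4.20]. The table lists what each proof needs beyond the descent inequalities and the convexity of $f$.

| Ingredient | Proof in [1] | Assembled from [4], [9]–[11] | This paper |
|---|---|---|---|
| Splitting at $x^\star$ and Young's inequality | yes, with a parameter | yes | no |
| Co-coercivity of $\nabla f_m$ | yes | yes | no |
| $\langle\nabla f(x),x-x^\star\rangle\le\Vert\nabla f(x)\Vert^2/\mu$ | yes | no | no |
| Direct second-moment bound | no | no | from (4) |
| Polyak–Łojasiewicz inequality | cited | cited | from (4) |
| Treatment of the delays | cited lemma | cited lemma | explicit induction |

The saving over the assembled proof is smaller than the saving over [1], and it arises as follows. Co-coercivity is itself proved by placing $f_m$ between a tangent plane and the paraboloid (2) and minimizing their *difference*. This produces $\nabla f_m(x)-\nabla f_m(x^\star)$, and Young's inequality is then needed to separate the two gradients again. We start from the same two bounds, add a quadratic to both, and minimize them *separately*. The two gradients never appear in the same norm, and the required estimate is reached in the one step that previously gave only co-coercivity.

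Several parts of the argument have precedents. Both inequalities in Lemma 1 are known, and our proof of the first is the usual one [7]. Adding a quadratic and minimizing amounts to taking a Moreau envelope. The resulting lower bound was used by Patrascu for stochastic proximal point methods [12, Lemma 4.1]. The upper bound is the familiar inequality $\|\nabla\varphi\|^2\le2L(\varphi-\inf\varphi)$ for an $L$-smooth function $\varphi$. It is applied to the components themselves in [10] and [11, Lemma 4.19], which leads to a different measure of noise; we apply it to regularized components. The use of (3) and of convexity at the averaging step follows [1], and the final induction is the argument behind the sequence lemma of [4]. Our contribution is to join the two envelope bounds, which makes the first three rows of the table unnecessary.

## IV. Examples

In all three examples, $n=B=1$, $M=2$ and $\mu=l_1=\theta=1$.

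*Example 1 (the published residual).* Let $f_1(x)=(x-1)^2/4$ and $f_2(x)=(x+1)^2/4$, so that $L_1=L_2=1/2$, $x^\star=0$ and $\sigma^2=1$. For $\alpha=3/4$, formula (7) gives $\tilde e=-9/2$. With $x(0)=0$, the published bound would make the expected objective gap negative at every iteration.

*Example 2 (nonconvex components).* Let $f_1(x)=3x^2/2$ and $f_2(x)=-x^2$. Then **A1)**–**A3)** hold with $L_1=3$ and $L_2=2$, and $\sigma=0$. Take $\alpha=1/2$ and no delays. Each iteration multiplies $x$ by $1/2$ with probability $3/5$, and by $3/2$ with probability $2/5$. Hence $\mathbb{E}[f(x(t))]=(21/20)^tf(x(0))$, which diverges if $x(0)\ne0$.

*Example 3 (delays that depend on the draws).* For the functions of Example 1, a step from $y$ leads to $(1-\alpha)y\pm\alpha$ with equal probabilities. Let $\tau(3k)=0$ and $\tau(3k+1)=1$, so that $x(3k+1)$ and $x(3k+2)$ are two independent steps from $x(3k)$. Let $\tau(3k+2)\in\{0,1\}$ select the larger of them. Then

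$$\mathbb{E}[x(3k+3)]=(1-\alpha)\Big((1-\alpha)\mathbb{E}[x(3k)]+\frac{\alpha}{2}\Big),$$

so $\mathbb{E}[x(3k)]\to(1-\alpha)/(4-2\alpha)$. Since $f(x)-f^\star=x^2/2$,

$$\liminf_{k\to\infty}\ \mathbb{E}[f(x(3k))]-f^\star\ge\frac{(1-\alpha)^2}{8(2-\alpha)^2}.$$

As $\alpha\to0$, the right-hand side tends to $1/32$, while $e$ and $\tilde e$ tend to zero. For small $\alpha$, the bound (5) thus fails with either residual, although $\tau_{\max}=1$.

## V. Conclusions

The delay-insensitive convergence of asynchronous incremental block-coordinate descent can be proved without co-coercivity or Young's inequality. Minimizing quadratics gives both gradient estimates, one expectation turns them into a contraction, and an induction carries the contraction through the delays. The argument retains the published convergence factor and gives a residual error that is valid for all $\alpha\in(0,\mu)$.

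## Appendix

We first prove the two gradient estimates. Each uses the fact that a pointwise inequality between two functions also holds between their minima.

*Lemma 1:* Let $x\in\mathbb{R}^n$ and $\Delta=f(x)-f^\star$. Then

$$\|\nabla f(x)\|^2\ge2\mu\Delta\qquad\text{and}\qquad\sum_{m=1}^M\frac{1}{L_m}\|\nabla f_m(x)\|^2\le4\Delta+2\sigma^2.$$

*Proof:* Minimizing both sides of (1) over $h$ gives $f^\star\ge f(x)-\|\nabla f(x)\|^2/(2\mu)$, which is the first claim.

For the second, **A4)** and (2) give, for every $h$,

$$f_m(x^\star)+\langle\nabla f_m(x^\star),x+h-x^\star\rangle\le f_m(x+h)\le f_m(x)+\langle\nabla f_m(x),h\rangle+\frac{L_m}{2}\|h\|^2.$$

Add $\frac{L_m}{2}\|h\|^2$ to both ends and minimize each over $h$. By (4),

$$f_m(x^\star)+\langle\nabla f_m(x^\star),x-x^\star\rangle-\frac{\|\nabla f_m(x^\star)\|^2}{2L_m}\le f_m(x)-\frac{\|\nabla f_m(x)\|^2}{4L_m}.$$

Summing over $m$ and using $\sum_m\nabla f_m(x^\star)=0$ proves the claim. ∎

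### A. Proof of Theorem 1

Put $c=\alpha/(L_{\rm sum}l_{\rm sum})$ and $\gamma=2c(\mu-\alpha)$, so that

$$\rho^{1+\tau_{\max}}=1-\theta\gamma\qquad\text{and}\qquad\gamma e=c\alpha\sigma^2.$$

Comparing (1) with (3) and with the sum of (2) over $m$ gives $\mu\le l_{\rm sum}$ and $\mu\le L_{\rm sum}$. Hence $0<\gamma\le1/2$ and $0<\rho<1$.

*One step.* Fix $x$, put $\Delta=f(x)-f^\star$, and let $s$ be the worker's step from $x$ with component $m$ and block $b$. By (3),

$$f(s)\le f(x)-\frac{\alpha}{L_ml_b}\Big(\langle\nabla_bf(x),\nabla_bf_m(x)\rangle-\frac{\alpha}{2L_m}\|\nabla_bf_m(x)\|^2\Big).$$

The probability of the pair $(m,b)$, multiplied by $\alpha/(L_ml_b)$, equals $c$. Averaging over the pairs and applying Lemma 1, we get

$$\begin{aligned}\mathbb{E}[f(s)]-f^\star&\le\Delta-c\|\nabla f(x)\|^2+\frac{c\alpha}{2}\sum_{m=1}^M\frac{1}{L_m}\|\nabla f_m(x)\|^2\\&\le\Delta-2c\mu\Delta+2c\alpha\Delta+c\alpha\sigma^2=(1-\gamma)\Delta+\gamma e.\end{aligned}\tag{8}$$

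*Induction.* By conditioning on the delays, we may take them to be deterministic. Let $V(k)=\mathbb{E}[f(x(k))]-f^\star$. The claim $V(k)-e\le\rho^kV(0)$ holds for $k\le0$. Suppose that it holds for all $k\le t$, where $t\ge0$. The pair $(i(t),j(t))$ is independent of $x(t-\tau(t))$, so (8) applies at that point. Together with the convexity of $f$, this gives

$$\begin{aligned}V(t+1)-e&\le(1-\theta)\big(V(t)-e\big)+\theta(1-\gamma)\big(V(t-\tau(t))-e\big)\\&\le(1-\theta\gamma)\,\rho^{\,t-\tau_{\max}}V(0)=\rho^{\,t+1}V(0).\end{aligned}$$

This proves (5). ∎

*Remark 1:* The same proof gives every bound in the appendix of [1]. Let $\xi>0$ and $0<\alpha<2\mu/(1+\xi)$. Adding $\frac{\xi L_m}{2}\|h\|^2$ instead of $\frac{L_m}{2}\|h\|^2$ in Lemma 1 replaces $4\Delta+2\sigma^2$ by $2(1+\xi)\Delta+(1+1/\xi)\sigma^2$. The final bound in (8) then holds with

$$\gamma=c\big(2\mu-(1+\xi)\alpha\big)\in\Big(0,\frac{1}{1+\xi}\Big],\qquad e=\frac{(1+\xi)\alpha\sigma^2}{2\xi\big(2\mu-(1+\xi)\alpha\big)},$$

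and the induction applies unchanged with $\rho=(1-\theta\gamma)^{1/(1+\tau_{\max})}$. The choice $\xi=1/(1+\theta)$ made in [1] yields the first expression in (7), except that the term $\alpha(2+\theta)$ in the denominator is divided by $1+\theta$. The absence of this divisor explains the negative value in Example 1.
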